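# Optimal pruning of the Kusuoka-Lyons-Victoir tree: dimension-free rates for particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a cubature particle filter can converge in the number $N$ of particles when the dimension of the signal is arbitrary. We assume smooth bounded coefficients, a fixed time horizon and a fixed number of observation channels, and we allow the pruning of the cubature tree to be tailored to a prescribed bounded test functional. We construct an unbiased pruning with positive weights and error $O(N^{-3/2+\varepsilon})$, and another which ignores the observations and has error $O(N^{-1+\varepsilon})$. The constants depend on bounds for the sensor process, its drift and its volatility, but not on the dimension of the signal or the number of time steps. If the sensor has non-zero volatility at the initial point and there are at least $N^{\varepsilon}$ time steps, both exponents are optimal in their classes, in the worst case over bounded path functionals. In the same sense, no negatively correlated pruning, the tree based branching algorithm included, improves on the exponent $1/2$. The rates count particles and not total work: the pruning uses auxiliary expectations, which can be obtained by additional simulation.

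**Keywords:** Cubature on Wiener space; particle filters; TBBA; recombination; optimal rates

## 1 Introduction

A particle filter approximates the conditional law of a hidden diffusion $X$, given a noisy observation process $Y$, by $N$ weighted points. Its error is usually of order $N^{-1/2}$. This rate is slow, but it does not deteriorate with the dimension $d$ of the signal.

The cubature method of Kusuoka [14] and Lyons and Victoir [20] (KLV) replaces the law of $X$ by a measure on a tree. The tree grows exponentially and has to be pruned, and there are two established ways of doing so. Recombination [18], [16] preserves the integrals of local polynomials. It is very accurate, but the number of polynomials grows quickly with $d$. The tree based branching algorithm (TBBA) of Crisan and Lyons [7] is insensitive to $d$, but it is a sampling method.

Crisan and Ortiz-Latorre [8] used the TBBA to build two KLV particle filters. The first prunes according to the cubature weights alone. The second also lets the observations decide which branches survive. They state the same error bound for both, of order $N^{-1/2}+n^{-1}$ for $n$ time steps, and they note that the binary tree inside the TBBA can be chosen freely. This leaves three questions. Can a pruning which is insensitive to the dimension beat the Monte Carlo rate? Does pruning with the data improve the rate? Can a good choice of binary tree achieve this?

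We show that the answers are yes, yes and no. Fix the horizon, the number of observation channels and a model with smooth bounded coefficients. The best possible errors of unbiased pruning, for a bounded functional specified in advance, are as follows.

| Pruning rule | Optimal error |
|---|---|
| negatively correlated, with or without the data | $N^{-1/2+o(1)}$ |
| independent of the data | $N^{-1+o(1)}$ |
| using the data observed so far | $N^{-3/2+o(1)}$ |

The upper bounds are uniform in $d$ and $n$, given bounds for the sensor process $h(X)$, its drift and its volatility. They need neither ellipticity nor any regularity of the functional. The lower bounds are worst cases over bounded path functionals. They hold for every model in which $h(X)$ has non-zero volatility at time zero, once $n\ge N^{\varepsilon}$.

As in [8], we measure the effort by the number of particles, and our pruning step costs more than the TBBA. For the data-independent filter, all the extra work can be done before any observation arrives. One simulates about $N^2$ paths once and keeps $N$ of them, which then serve for every observation record. The data-dependent filter needs conditional expectations under the law of the signal. Polynomially many auxiliary simulations suffice, but we do not claim that this filter reduces the total work.

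The upper bounds rest on two facts. First, one can preserve a number of integrals proportional to $N$ at every step in such a way that the remaining variance does not accumulate with the number of steps. Second, as a function of the *future* observations, the likelihood of a particle is close to a low-dimensional space which does not depend on the signal. The reason is that the moments of a semimartingale have one mixed derivative in their time arguments. Regularity in time thus takes the place of regularity in space.

Faster than Monte Carlo filters are known in other regimes. Sequential quasi-Monte Carlo and Hilbert-ordered resampling [11], [12], [17] use the geometry of the state space, and their proved gains in the exponent vanish as $d$ grows. Sequential kernel herding [15] has rate $N^{-1}$ when the model fits a finite-dimensional kernel space, with constants depending on the number of steps. Webber [23] minimises the resampling variance by sorting along a function which depends on the future data. For a single compression there are kernel thinning [10] and positively weighted kernel quadrature [13]. The bound of [13], combined with our Proposition 5.1, would give only the exponent $1/2$. We are not aware of an earlier dimension-free exponent above $1/2$ for this class of filtering problems, or of the lower bounds.

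Several tools are borrowed. Unbiased moves which preserve linear constraints are the basis of the cube method of Deville and Tillé [9]. Lemma 4.1 is a block version of the sub-isotropic covariance theorem of Bansal and Garg [3], used for rounding by Bansal [2]. Chaos expansions were applied to numerical filtering in [19]. The gain of $N^{-1/2}$ from randomising an approximation scheme goes back to Bakhvalov [1], and lower bounds by counting sign patterns go back to Warren [22].

Section 2 fixes the notation, and Section 3 describes the filtering problem and the classes of prunings. The new branching algorithm is introduced in Section 4. Section 5 contains the regularity estimates, and Section 6 the upper bounds. In Section 7 we prove the lower bounds and state the main result. Section 8 replaces the auxiliary expectations by simulations.

## 2 Notation and preliminaries

### 2.1 Multi-indices

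Let $\alpha=(\alpha_1,\dots,\alpha_q)\in\{1,\dots,k\}^q$ be a word of length $|\alpha|=q\ge0$. For $g\in\mathbb R^k$ put $g^\alpha=g^{\alpha_1}\cdots g^{\alpha_q}$. A *factorisation* $\boldsymbol\alpha$ of $\alpha$ is a way of writing it as a concatenation $\alpha^0*\alpha^1*\cdots*\alpha^l$, $l\ge0$, in which only $\alpha^0$ may be empty. It is determined by the positions $u_1<\dots<u_l$ at which $\alpha^1,\dots,\alpha^l$ begin. Hence there are $(2k)^q$ factorised words of length $q$.

### 2.2 Singular values

For a compact operator $S$ between Hilbert spaces, with singular values $s_1\ge s_2\ge\cdots$, let $\|S\|_{(p)}=(\sum_i s_i^p)^{1/p}$, $p\ge1$. This is a norm, it is multiplicative under tensor products, and composition with a contraction does not increase it. Moreover,
$$
s_{m}\le m^{-1/p}\|S\|_{(p)},\qquad \|S\|_{(p)}\le\|S\|_{(p_0)}^{p_0/p}\,\|S\|^{1-p_0/p}\quad(p_0<p). \tag{2.1}
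$$

### 2.3 Chaos expansions

Let $Y$ be a $k$-dimensional Brownian motion. For a deterministic $g\in L^2([0,T];\mathbb R^k)$ set
$$
\mathcal E_{t,t'}(g)=\exp\Big(\int_t^{t'}g\cdot dY-\frac12\int_t^{t'}|g|^2ds\Big).
$$
Let $I_{t,\alpha}(f)$ be the iterated Itô integral of $f\in L^2([0,T]^q)$ against $dY^{\alpha_1}_{s_1}\cdots dY^{\alpha_q}_{s_q}$ over the simplex $t<s_1<\dots<s_q<T$. Its $L^2$ norm equals the $L^2$ norm of $f$ on that simplex, and
$$
\mathcal E_{t,T}(g)=\sum_\alpha I_{t,\alpha}\big(g^{\alpha_1}\otimes\cdots\otimes g^{\alpha_q}\big). \tag{2.2}
$$
Let $(e_i)$ be an orthonormal basis of $L^2([0,T];\mathbb R^k)$. The products $\Phi_\gamma$ of normalised Hermite polynomials of degrees $\gamma_i$ in the variables $\int e_i\cdot dY$ form an orthonormal basis of $L^2(\sigma(Y))$, see [4]. With $\hat g_i=\langle g,e_i\rangle$,
$$
\mathbb E[\mathcal E_{0,T}(g)\Phi_\gamma]=\prod_i \hat g_i^{\gamma_i}/\sqrt{\gamma_i!}. \tag{2.3}
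$$

## 3 The filtering problem on the cubature tree

### 3.1 The model

The signal and the observation satisfy
$$
dX_t=V_0(X_t)dt+\sum_{i=1}^{d'}V_i(X_t)\circ dB^i_t,\quad X_0=x_0,\qquad Y_t=\int_0^th(X_s)ds+W_t,
$$
where $V_i\in C_b^\infty(\mathbb R^d;\mathbb R^d)$, $h\in C_b^\infty(\mathbb R^d;\mathbb R^k)$, and $B,W$ are independent Brownian motions. Let $\mathcal Y_t$ be the observation filtration and $\pi_T$ the conditional law of $X_T$ given $\mathcal Y_T$. As in [8], errors are measured under the reference probability, for which $Y$ is a Brownian motion. Its expectation is denoted by $\mathbb E$ and its $L^2$ norm by $\|\cdot\|_2$.

### 3.2 The cubature approximation of Picard's filter

Fix a cubature formula of degree at least three, with weights $\lambda=(\lambda_1,\dots,\lambda_{n_\omega})$. Put $\delta=T/n$, $t_j=j\delta$ and $\underline s=\lfloor s/\delta\rfloor$. Level $j$ of the cubature tree is $\mathcal B^j=\{1,\dots,n_\omega\}^j$. Each node carries the point $\bar X_j\in\mathbb R^d$ obtained by solving the signal equation along the corresponding rescaled cubature paths.

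Let $\mathbb Q=\lambda^{\otimes n}$ be the cubature measure on the leaves and $\|\cdot\|_{\mathbb Q}$ the norm of $L^2(\mathbb Q)$. We write $\mathbb Q_j$ for conditional expectation given the first $j$ letters, with $Y$ frozen. Functions on $\mathcal B^j$ are also viewed as functions of the leaf. Set
$$
g_j=h(\bar X_j),\qquad g(s)=g_{\underline s},\qquad L_{j,i}=\mathcal E_{t_j,t_i}(g),\qquad L_j=L_{0,j}.
$$
The weights $L_j$ involve $Y$ only at the grid points. For $F:\mathcal B^n\to\mathbb R$ define
$$
\bar\rho(F)=\mathbb Q(FL_n),\qquad \bar\pi(F)=\bar\rho(F)/\bar\rho(1).
$$
A test function $\varphi$ is identified with $F=\varphi(\bar X_n)$. The following is Corollary 4.7 of [8], and combines results of Picard [21] and Crisan and Ghazali [6].

**Theorem 3.1** *For $\varphi\in C_b^\infty(\mathbb R^d)$ there is a constant $C'$, independent of $n$, such that $\mathbb E|\bar\pi(\varphi)-\pi_T(\varphi)|\le C'/n$.*

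Let $\mathcal L$ be the generator of $X$. Since the degree is at least three, for $f\in C^\infty_b$ we have, uniformly over the tree,
$$
\mathbb Q_jf(\bar X_{j+1})=f(\bar X_j)+\delta\mathcal Lf(\bar X_j)+O(\delta^2), \tag{3.1}
$$
see Proposition 3.6 of [8]. Applying this to $h$ and $|h|^2$, we find $H\ge1$, independent of $n$, such that
$$
|g_j|\le H,\qquad |\mathbb Q_j(g_{j+1}-g_j)|\le H\delta,\qquad \mathbb Q_j|g_{j+1}-g_j|^2\le H^2\delta. \tag{H}
$$
For large $n$ one can take $H=1+\sup_x\max\{|h|,|\mathcal Lh|,(\sum_{i\ge1}|V_ih|^2)^{1/2}\}$. Our upper bounds for the pruning error use nothing about the model except (H). We put $\Lambda=e^{H^2T/2}$, so that $\mathbb EL_{j,i}=1$ and $\|L_{j,i}\|_2\le\Lambda$ at every leaf.

### 3.3 Prunings

Let $\vartheta_1,\dots,\vartheta_n$ be auxiliary random variables, independent of each other and of $Y$. Set $\mathcal G_j=\mathcal Y_{t_j}\vee\sigma(\vartheta_1,\dots,\vartheta_j)$ and $\mathbb E_j=\mathbb E[\,\cdot\,|\mathcal G_{j-1}\vee\mathcal Y_T]$.

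**Definition 3.2** *A pruning of size $N$ is a sequence of random non-negative measures $\mu_j$ on $\mathcal B^j$, starting from the unit mass at the root, such that $\mu_j$ is $\mathcal G_j$-measurable, has at most $N$ atoms, satisfies $\|\mu_j(L_j)\|_2<\infty$, and*
$$
\mathbb E_j\,\mu_j=\mu_{j-1}\otimes\lambda .
$$
*It is called blind if it depends only on the $\vartheta_j$. It is called negatively correlated if, for every $j$, the masses of distinct nodes of $\mathcal B^j$ have non-positive covariance under $\mathbb E_j$. The associated filter is $\hat\rho(F)=\mu_n(FL_n)$, $\hat\pi(F)=\hat\rho(F)/\hat\rho(1)$.*

**Remark 3.3** The second filter of [8] is a negatively correlated pruning: in the notation used there, $\mu_j(\beta)L_j(\beta)=\sigma_1\cdots\sigma_j\hat\gamma_\beta$. Proposition 5.3 of [8] gives the negative correlation for one binary tree. It holds for every binary tree, because the two children of a node are either never both rounded up or never both rounded down, and the later allocations in the two subtrees are independent and monotone in their inputs.

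Write $\Delta_j=\mu_j-\mu_{j-1}\otimes\lambda$. Let $G$ be a function of the leaf and of $Y$, with values in a Hilbert space. Then
$$
(\mu_n-\mathbb Q)(G)=\sum_{j=1}^n\Delta_j(\mathbb Q_jG), \tag{3.2}
$$
and the terms are martingale differences. Let $\mathbb H_j$ be the $L^2$ space of the increments of $Y$ after $t_j$, and define
$$
U_j=\mathbb Q_j(FL_{j,n}):\ \mathcal B^j\to\mathbb H_j .
$$
These increments are independent of $\mathcal G_j$. Hence (3.2) with $G=FL_n$ gives
$$
\|\hat\rho(F)-\bar\rho(F)\|_2^2=\sum_{j=1}^n\mathbb E\|\Delta_j(L_jU_j)\|^2_{\mathbb H_j}. \tag{3.3}
$$

## 4 A balanced branching algorithm

We divide the particles into $K$ families of equal mass. Mass moves only inside a family, but the moves of different families are coordinated so that $K$ prescribed integrals are preserved.

### 4.1 One step

**Lemma 4.1** *Let $\mathcal Z=\bigoplus_r\mathcal Z_r$ be an orthogonal sum of Euclidean spaces with projections $P_r$, and let $\mathcal W$ be a subspace with $\dim\mathcal W\ge\frac12\dim\mathcal Z>0$. There is a positive semidefinite $\Sigma$ of trace one, with range in $\mathcal W$, such that $\Sigma\le2\sum_rP_r\Sigma P_r$.*

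**Proof.** Write $\Theta'=\sum_rP_r\Theta P_r$. If $\Theta$ is positive definite, so is $\Theta'$. As $(\Theta')^{-1}$ is block diagonal, $\operatorname{tr}((\Theta')^{-1}\Theta)=\dim\mathcal Z$. This trace equals $\sum_i\langle\Theta z_i,z_i\rangle$ for any basis which is orthonormal for $\langle\Theta'\cdot,\cdot\rangle$. Choosing such a basis which begins with a basis of $\mathcal W$, we find $0\ne z\in\mathcal W$ with
$$
\langle\Theta z,z\rangle\le2\langle\Theta'z,z\rangle .
$$
By compactness of the unit sphere of $\mathcal W$, such a $z$ also exists for semidefinite $\Theta$. Since $\operatorname{tr}(\Theta\Sigma')=\operatorname{tr}(\Theta'\Sigma)$, it follows that
$$
\max_\Theta\min_\Sigma\operatorname{tr}\big(\Theta(\Sigma-2\Sigma')\big)\le0,
$$
where both matrices are positive semidefinite of trace one and $\Sigma$ has range in $\mathcal W$. The minimax theorem gives one $\Sigma$ which works for all $\Theta$. ■

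Let $\nu=(\nu^1,\dots,\nu^K)$ be probability measures on a finite set $\mathcal X$ and let $\psi:\mathcal X\to\mathbb R^K$. We call the components of $\psi$ *features*. Put $I=\{(r,x):\nu^r(x)>0\}$ and regard $\nu$ as a vector in $\mathbb R^I$. Let $\mathcal Z_r\subset\mathbb R^I$ consist of the vectors which are supported on family $r$ and have sum zero, and let
$$
\mathcal W=\Big\{z\in\bigoplus_r\mathcal Z_r:\ \sum_{(r,x)\in I}z(r,x)\psi(x)=0\Big\}.
$$
If $|I|\ge3K$, then $\dim\mathcal Z=|I|-K\ge2K$ and Lemma 4.1 applies.

> **Algorithm** BBA$(\nu,\psi)$
>
> **while** $|I|\ge3K$
>
> 1. Take the matrix $\Sigma$ of least Hilbert-Schmidt norm in Lemma 4.1. Let $z_1,z_2,\dots$ be the non-zero columns of $\Sigma^{1/2}$, viewed as a matrix on $\mathbb R^I$.
> 2. Set $s_i^\pm:=\max\{s:\nu\pm sz_i\ge0\}$.
> 3. Draw $i$ with probability proportional to $1/(s_i^+s_i^-)$.
> 4. With probability $s_i^-/(s_i^++s_i^-)$ set $\nu:=\nu+s_i^+z_i$. Otherwise set $\nu:=\nu-s_i^-z_i$.
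> 5. Update $I$ and $\mathcal W$.
>
> **return** $\nu$

**Proposition 4.2** *The output $\hat\nu$ of BBA$(\nu,\psi)$ consists of $K$ probability measures with the following properties.*

1. *They have fewer than $3K$ atoms in total, and $\mathbb E\hat\nu^r=\nu^r$.*
2. *$\sum_r\hat\nu^r(\psi)=\sum_r\nu^r(\psi)$.*
3. *For every function $f$ on $\mathcal X$ with values in a Hilbert space,*
$$
\mathbb E\Big\|\sum_r(\hat\nu^r-\nu^r)(f)\Big\|^2\le2\sum_r\mathbb E\|(\hat\nu^r-\nu^r)(f)\|^2 .
$$

**Proof.** Each $z_i$ lies in $\mathcal W$ and has entries of both signs, so $0<s_i^\pm<\infty$. Every move has mean zero, removes at least one atom, and preserves the family masses and the integral of $\psi$. This proves 1 and 2.

Given $i$, the move has covariance $s_i^+s_i^-z_iz_i^{\top}$. By the choice in step 3, its overall covariance is a multiple of $\sum_iz_iz_i^\top=\Sigma$. Lemma 4.1 therefore gives 3 for a single move and scalar $f$. Sum over the moves, which are martingale differences, and over the coordinates of $f$. ■

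### 4.2 Iteration along the tree

Let $N\ge3$ and $K=\lfloor N/3\rfloor\ge N/5$. Let $\psi_j:\mathcal B^j\to\mathbb R^K$ be features, which may depend on $Y_{t_0},\dots,Y_{t_j}$. Start every $\nu_0^r$ at the root and, using $\vartheta_j$ at step $j$, set
$$
(\nu^r_j)_r=\mathrm{BBA}\big((\nu^r_{j-1}\otimes\lambda)_r,\psi_j\big),\qquad \mu_j=\frac1K\sum_r\nu_j^r .
$$
We call this pruning of size $N$ a *balanced filter*. Each family $(\nu^r_j)_j$ is itself a pruning, with increments $\Delta^r_j$. Proposition 4.2, applied under $\mathbb E_j$, yields
$$
\Delta_j(\psi_j)=0,\qquad \mathbb E\|\Delta_j(f)\|^2\le\frac2{K^2}\sum_r\mathbb E\|\Delta^r_j(f)\|^2 \tag{4.1}
$$
for every function $f$ of the node and of $Y$.

A family is a probability measure, so its total variance is at most the second moment of one random path, however often it is pruned. Indeed, by (3.2), Jensen's inequality and unbiasedness,
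$$
\sum_{j=1}^n\mathbb E\|\Delta^r_j(\mathbb Q_jG)\|^2\le\mathbb E\|\nu^r_n(G)\|^2\le\mathbb E\,\nu_n^r(\|G\|^2)=\mathbb E\,\mathbb Q(\|G\|^2). \tag{4.2}
$$
Combining (3.2), (4.1) and (4.2), we obtain the following.

**Proposition 4.3** *For any features, $\mathbb E\|(\mu_n-\mathbb Q)(G)\|^2\le\frac2K\,\mathbb E\,\mathbb Q(\|G\|^2)$. In particular, $\|\hat\rho(F)-\bar\rho(F)\|_2^2\le10\Lambda^2\|F\|^2_{\mathbb Q}/N$ for every $F$.*

Thus a balanced filter retains the Monte Carlo rate for the functionals to which it was not tailored.

We also need (4.2) for sequences which are not martingales. For deterministic functions $f_j$ on $\mathcal B^j$, with values in a common Hilbert space, define the seminorm
$$
[f]^2=\frac1K\sum_r\sum_{j=1}^n\mathbb E\|\Delta^r_j(L_jf_j)\|^2 .
$$

**Lemma 4.4** *Let $J\le n$ and $f_j=0$ for $j>J$. Then, for any features,*
$$
[f]\le\Lambda\Big(\|f_J\|_{\mathbb Q}+\sum_{i<J}\|\mathbb Q_if_{i+1}-f_i\|_{\mathbb Q}\Big).
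$$

**Proof.** Let $Z$ be a function of the leaf and $G=ZL_n$. Since $\mathbb EL_{j,n}=1$, we have $\mathbb E[\Delta^r_j(\mathbb Q_jG)|\mathcal G_j]=\Delta^r_j(L_j\mathbb Q_jZ)$. Hence (4.2) gives $[(\mathbb Q_jZ)_j]\le\Lambda\|Z\|_{\mathbb Q}$. Replacing some terms of a sequence by zero does not increase the seminorm. It remains to apply the triangle inequality to
$$
f_j=\mathbf 1_{\{j\le J\}}\mathbb Q_jf_J-\sum_{i<J}\mathbf 1_{\{j\le i\}}\mathbb Q_j(\mathbb Q_if_{i+1}-f_i).\qquad■
$$

## 5 Regularity of the likelihood

In this section, constants depend only on $H,T,k$ and the exponents which appear.

### 5.1 The likelihood of a single path

Let $(e_i)$ be the Haar basis of $L^2([0,T];\mathbb R^k)$. Give the weight $\omega_i=2$ to the constant functions, and $\omega_i=2^{l+1}$ to the Haar functions of the dyadic intervals of length $2^{-l}T$. Put $\omega^\gamma=\prod_i\omega_i^{\gamma_i}$. Let $\Pi^m$ be the projection of $\mathbb H_0$ onto the span of the $m$ variables $\Phi_\gamma$ with the smallest weights $\omega^\gamma$.

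**Proposition 5.1** *For every $\varepsilon>0$, $\ \mathbb Q\big(\|(1-\Pi^m)L_n\|^2_{\mathbb H_0}\big)\le C(m+1)^{-1+\varepsilon}$.*

**Proof.** Choose $0<\theta<1<p$ with $\theta/p\ge1-\varepsilon$. We count the multi-indices in the way which is usual in sparse polynomial approximation, see [5]. The sum $\sum_\gamma(\omega^\gamma)^{-p}=\prod_i(1-\omega_i^{-p})^{-1}$ is finite, so every discarded index has $\omega^\gamma\ge c(m+1)^{1/p}$. By (2.3),
$$
\|(1-\Pi^m)L_n\|^2\le C(m+1)^{-\theta/p}\exp\Big(\sum_i\omega_i^\theta\hat g_i^2\Big).
$$
We must bound the $\mathbb Q$-expectation of the exponential.

For a dyadic interval $D=[s,t]$ let $O_D=\max_{\underline s\le i\le\underline t}|g_i-g_{\underline s}|^2$. Let $Q_l$ be the sum of $O_D$ over the dyadic intervals of length $2^{-l}T$. Haar functions have mean zero, hence
$$
\sum_i\omega_i^\theta\hat g_i^2\le2H^2T+2T\sum_{l\ge0}2^{-(1-\theta)l}Q_l .
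$$
By (H) and Doob's inequality, $O_D\le4H^2$ and $\mathbb Q_{\underline s}O_D\le C\delta(\underline t-\underline s)$. Thus for every $a>0$ we have $\mathbb Q_{\underline s}e^{aO_D}\le1+C_a\delta(\underline t-\underline s)$. Successive conditioning gives $\mathbb Q(e^{aQ_l})\le e^{C_aT}$ for all $l$. Jensen's inequality in $l$, with weights proportional to $2^{-(1-\theta)l}$, completes the proof. ■

### 5.2 The likelihood of a subtree

The variable $U_j$ averages the likelihood over all continuations of a node. This averaging doubles the order of approximation.

**Proposition 5.2** *There are a Hilbert space $\mathbb K$ and operators $S_j:\mathbb K\to\mathbb H_j$, depending only on $H,T,k,n,j$, with the following properties.*

1. *For every $p>1$, $\|S_j\|_{(p)}\le C_p$, uniformly in $n$ and $j$.*
2. *For every $F$ there are functions $\Xi_j:\mathcal B^j\to\mathbb K$ such that $U_j=S_j\Xi_j$, and $[\Xi]\le C\|F\|_{\mathbb Q}$ for every balanced filter.*

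The proof uses a Bessel inequality. For a word $\alpha$ and a function $Z$ of the leaf, define
$$
D_i^\alpha Z=\delta^{-1/2}\,\mathbb Q_i\big((g^\alpha_{i+1}-g^\alpha_i)Z\big),\qquad 0\le i<n .
$$

**Lemma 5.3** *With $A=4H(1+\sqrt T)$, we have $\sum_i\|D_i^\alpha Z\|^2_{\mathbb Q}\le A^{2|\alpha|}\|Z\|^2_{\mathbb Q}$.*

**Proof.** The case of the empty word is trivial, so let $q=|\alpha|\ge1$. On the ball $|g|\le H$, the monomial $g^\alpha$ has gradient bounded by $qH^{q-1}$ and Hessian bounded by $q^2H^{q-2}$. By Taylor's formula and (H), its increment has conditional mean bounded by $(4H)^q\delta$ and conditional second moment bounded by $(4H)^{2q}\delta$. Put $Z_i=\mathbb Q_iZ$. In the definition of $D^\alpha_iZ$ we may replace $Z$ by $Z_i+(Z_{i+1}-Z_i)$, and so
$$
\|D_i^\alpha Z\|_{\mathbb Q}\le(4H)^q\big(\sqrt\delta\,\|Z\|_{\mathbb Q}+\|Z_{i+1}-Z_i\|_{\mathbb Q}\big).
$$
Take the $\ell^2$ norm in $i$ and use the orthogonality of the martingale increments. ■

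**Proof of Proposition 5.2.** *Step 1: a product identity.* Let $j=i_0\le i_1\le\dots\le i_q$. Then
$$
\prod_{u=1}^qg^{\alpha_u}_{i_u}=\sum_{\boldsymbol\alpha}g_j^{\alpha^0}\prod_{v=1}^l\Big(g^{\alpha^v}_{i_{u_v}}-g^{\alpha^v}_{i_{u_v-1}}\Big), \tag{5.1}
$$
where the sum runs over the factorisations of $\alpha$. To see this, argue by induction on $q$. Expand the last $q-1$ factors with base point $i_1$, multiply by $g_{i_1}^{\alpha_1}$, and write each leading monomial as
$$
g_{i_1}^{\alpha_1*\alpha^0}=g_j^{\alpha_1*\alpha^0}+\big(g_{i_1}^{\alpha_1*\alpha^0}-g_j^{\alpha_1*\alpha^0}\big).
$$
The two terms correspond to the factorisations in which position $1$ is not, or is, one of the $u_v$. The point of (5.1) is that the increments in each term are taken over disjoint time intervals.

*Step 2: the representation.* For a factorised word $\boldsymbol\alpha$ and $\mathbf a\in\{0,\dots,n-1\}^l$, put
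$$
Z_{\boldsymbol\alpha}(\mathbf a)=D^{\alpha^1}_{a_1}\cdots D^{\alpha^l}_{a_l}F,\qquad
\xi_{j,\boldsymbol\alpha}(\mathbf a)=\mathbf 1_{\{j\le a_1<\dots<a_l\}}\,g_j^{\alpha^0}\,\mathbb Q_jZ_{\boldsymbol\alpha}(\mathbf a).
$$
If $l=0$, this means $Z_{\boldsymbol\alpha}=F$, and we set $a_1=n$. Define $R_{\boldsymbol\alpha}:\ell^2(\{0,\dots,n-1\}^l)\to L^2([0,T]^q)$ by
$$
R_{\boldsymbol\alpha}\xi(s)=\delta^{l/2}\sum_{\mathbf a}\xi(\mathbf a)\prod_{v=1}^l\Big(\mathbf 1_{\{a_v<\underline{s_{u_v}}\}}-\mathbf 1_{\{a_v<\underline{s_{u_v-1}}\}}\Big),\qquad s_0=0. \tag{5.2}
$$
Take $i_u=\underline{s_u}$ in (5.1) and write each increment as a sum of one-step increments. Their times satisfy $j\le a_1<\dots<a_l$. The tower property then gives, for $t_j<s_1<\dots<s_q<T$,
$$
\mathbb Q_j\Big(F\prod_ug^{\alpha_u}(s_u)\Big)=\sum_{\boldsymbol\alpha}R_{\boldsymbol\alpha}\xi_{j,\boldsymbol\alpha}(s).
$$
Let $\mathbb K$ be the Hilbert sum of the spaces $\ell^2(\{0,\dots,n-1\}^l)$ over all factorised words. With $\bar A=2\sqrt k\,A$, set
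$$
\Xi_j=\big(\bar A^{-|\alpha|}\xi_{j,\boldsymbol\alpha}\big)_{\boldsymbol\alpha},\qquad S_j\xi=\sum_{\boldsymbol\alpha}\bar A^{|\alpha|}\,I_{t_j,\alpha}R_{\boldsymbol\alpha}\xi_{\boldsymbol\alpha}.
$$
By (2.2), $U_j=S_j\Xi_j$, once we know that $S_j$ is bounded and $\Xi_j$ takes values in $\mathbb K$. Both facts follow from the next two steps.

*Step 3: the singular values.* For $e=0,1,2$ define $\mathcal J_e:\ell^2(\{0,\dots,n-1\}^e)\to L^2[0,T]$ by
$$
\mathcal J_e\xi(s)=\delta^{e/2}\sum_{a_1,\dots,a_e<\underline s}\xi(\mathbf a).
$$
The operator $\mathcal J_0$ has rank one and norm $\sqrt T$. The operator $\mathcal J_1$ has rank at most $n$ and norm at most $T$. For $m\le n$, split $\{0,\dots,n-1\}$ into $m$ intervals with at most $2n/m$ points each, and freeze $\mathcal J_1\xi$ at their left ends. This defines an operator of rank at most $m$, which by the Cauchy-Schwarz inequality is within $2T/m$ of $\mathcal J_1$. Hence $s_{m+1}(\mathcal J_1)\le2T/m$. Finally, $\mathcal J_2=\mathcal J_1P$, where $P\xi(a)=\sqrt\delta\sum_{\max(a_1,a_2)=a}\xi(a_1,a_2)$ and $\|P\|\le\sqrt{2T}$. Therefore, for every $p_0>1$, the three norms $\|\mathcal J_e\|_{(p_0)}$ are bounded uniformly in $n$.

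Expand the product in (5.2) into at most $2^l$ non-zero terms. In each term, every $a_v$ is compared with exactly one time variable, and every time variable is compared with at most two of the $a_v$. Each term is thus of the form $\pm\mathcal J_{e_1}\otimes\cdots\otimes\mathcal J_{e_q}$. It follows that
$$
\|I_{t_j,\alpha}R_{\boldsymbol\alpha}\|_{(p_0)}\le C^q .
$$
On the other hand, $|R_{\boldsymbol\alpha}\xi(s)|\le T^{l/2}\|\xi\|$, and the simplex has volume at most $T^q/q!$. Hence $\|I_{t_j,\alpha}R_{\boldsymbol\alpha}\|\le C^q/\sqrt{q!}$. For $1<p_0<p$, (2.1) now gives
$$
\|S_j\|_{(p)}\le\sum_{q\ge0}(2k\bar AC)^q\,(q!)^{-(1-p_0/p)/2}<\infty .
$$

*Step 4: the seminorm.* Iterating Lemma 5.3 gives
$$
\sum_{\mathbf a}\|Z_{\boldsymbol\alpha}(\mathbf a)\|^2_{\mathbb Q}\le A^{2(q-|\alpha^0|)}\|F\|^2_{\mathbb Q}. \tag{5.3}
$$
Fix $\boldsymbol\alpha$ and an increasing $\mathbf a$, and write $Z=Z_{\boldsymbol\alpha}(\mathbf a)$, $f_j=\xi_{j,\boldsymbol\alpha}(\mathbf a)$ and $J=a_1$. Then $\|f_j\|_{\mathbb Q}\le H^{|\alpha^0|}\|Z\|_{\mathbb Q}$, and
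$$
\mathbb Q_if_{i+1}-f_i=\sqrt\delta\,D_i^{\alpha^0}Z,\qquad i<J .
$$
Lemmas 4.4 and 5.3 and the Cauchy-Schwarz inequality give $[f]\le\Lambda(1+\sqrt T)A^{|\alpha^0|}\|Z\|_{\mathbb Q}$. The square of the seminorm is additive over orthogonal coordinates. By (5.3),
$$
[\Xi]^2\le\Lambda^2(1+\sqrt T)^2\|F\|^2_{\mathbb Q}\sum_{q\ge0}(2k)^q(A/\bar A)^{2q}=2\Lambda^2(1+\sqrt T)^2\|F\|^2_{\mathbb Q}.
$$
The same summation shows that $\|\Xi_j\|_{\mathbb Q}<\infty$, so $\Xi_j$ takes values in $\mathbb K$. ■

## 6 Convergence results for the balanced filters

Fix functionals $F_1,\dots,F_{n_F}$ and give each of them $m=\lfloor K/n_F\rfloor$ features, so that $m+1\ge K/n_F$. Below, $F$ is any one of these functionals, $N\ge3$ and $n\ge1$ are arbitrary, and $C$ depends only on $H,T,k,n_F$ and $\varepsilon$.

### 6.1 Pruning without the observations

**Theorem 6.1** *Take as features the coordinates of $\mathbb Q_j(F\,\Pi^mL_n)$. The resulting balanced filter is blind and, for every $\varepsilon>0$,*
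$$
\|\hat\rho(F)-\bar\rho(F)\|_2\le C\|F\|_\infty N^{-1+\varepsilon}.
$$

**Proof.** The features are deterministic, so $\mu_n$ is independent of $Y$. Regard $FL_n$ as a deterministic function of the leaf with values in $\mathbb H_0$. By (3.2) and (4.1), $(\mu_n-\mathbb Q)(F\,\Pi^mL_n)=0$. Apply Proposition 4.3 to $G=F(1-\Pi^m)L_n$. With Proposition 5.1, it bounds the squared error by $CK^{-1}(m+1)^{-1+\varepsilon}\|F\|_\infty^2$. ■

### 6.2 Pruning with the observations

Let $\Pi_j$ be the projection of $\mathbb H_j$ onto the span of the first $m$ left singular vectors of $S_j$, or onto its range if the rank is smaller. The coordinates of $\Pi_jU_j$ are deterministic functions of the node. Multiplied by the current weight $L_j$, they are admissible features, and involve no future data.

**Theorem 6.2** *Take as features the coordinates of $L_j\Pi_jU_j$. Then, for every $\varepsilon>0$,*
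$$
\|\hat\rho(F)-\bar\rho(F)\|_2\le C\|F\|_{\mathbb Q}\,N^{-3/2+\varepsilon}.
$$

**Proof.** Since the features are preserved,
$$
\Delta_j(L_jU_j)=(1-\Pi_j)\Delta_j(L_jU_j)=(1-\Pi_j)S_j\,\Delta_j(L_j\Xi_j).
$$
By (2.1), $\|(1-\Pi_j)S_j\|=s_{m+1}(S_j)\le C_p(m+1)^{-1/p}$. Hence (3.3) and (4.1) give
$$
\|\hat\rho(F)-\bar\rho(F)\|_2^2\le C_p^2(m+1)^{-2/p}\,\frac2K\,[\Xi]^2 .
$$
Use Proposition 5.2 and choose $p>1$ with $1/p\ge1-\varepsilon$. ■

**Corollary 6.3** *Let $\varphi\in C_b^\infty(\mathbb R^d)$, and tailor the filter to $\varphi$ and $1$. Then*
$$
\mathbb E|\hat\pi(\varphi)-\pi_T(\varphi)|\le C\|\varphi\|_\infty N^{-a+\varepsilon}+C'/n,
$$
*where $a=1$ for the filter of Theorem 6.1, $a=3/2$ for that of Theorem 6.2, and $C'$ is the model-dependent constant of Theorem 3.1.*

**Proof.** The weights are positive, so $|\hat\pi(\varphi)|\le\|\varphi\|_\infty$ and
$$
|\hat\pi(\varphi)-\bar\pi(\varphi)|\le\bar\rho(1)^{-1}\big(|\hat\rho(\varphi)-\bar\rho(\varphi)|+\|\varphi\|_\infty|\hat\rho(1)-\bar\rho(1)|\big).
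$$
By Jensen's inequality, $\mathbb E\bar\rho(1)^{-2}\le\mathbb E\,\mathbb Q(L_n^{-2})\le e^{3H^2T}$. Apply the Cauchy-Schwarz inequality and Theorem 3.1. ■

## 7 Optimality of the rates

In this section the model and the cubature formula are fixed, and the constants in the lower bounds may depend on them. We assume that
$$
V_ih(x_0)\ne0\quad\text{for some }i\ge1. \tag{ND}
$$
After renumbering the channels, (ND) holds for the component $h^1$.

### 7.1 Functionals with prescribed chaos coefficients

**Lemma 7.1** *Fix $q\ge1$. There are $c,C>0$ such that, if $M\ge1$, $J\ge0$ and $n\ge C\max(M,J^2)$, one can find orthonormal variables $\eta_{\mathbf i}\in\mathbb H_J$, $\mathbf i\in\{1,\dots,M\}^q$, with the following properties.*

1. *At every leaf, the tensor $(\langle L_{J,n},\eta_{\mathbf i}\rangle)_{\mathbf i}$ has rank at most one.*
2. *For every map $b$ from $\mathcal B^J$ to the unit ball of $\mathbb R^{M^q}$, there is $F$ with $|F|\le1$ and $\langle U_J,\eta_{\mathbf i}\rangle=cM^{-q}b_{\mathbf i}$ for all $\mathbf i$.*

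**Proof.** The increments of $\bar X$ and $g$ are $O(\sqrt\delta)$, with conditional means $O(\delta)$. By (3.1) and (ND), there are $\sigma,\varrho>0$ such that, for large $n$, the conditional variance of $g^1_{j+1}-g^1_j$ is at least $\sigma^2\delta$ whenever $|\bar X_j-x_0|\le(q+1)\varrho$. If $C$ is large, then $J\le n/2$ and $|\bar X_J-x_0|\le\varrho$.

Let $\tau\le T/(2q)$ be a small constant and $w=\lfloor\tau/(2M\delta)\rfloor$. For large $C$ we have $w\ge1$, and hence $w\delta\ge\tau/(4M)$. Starting at step $J$, lay out $q$ consecutive windows, each made of $M$ pieces of $2w$ steps. Let $e_{u,i}$ equal $-(2w\delta)^{-1/2}$ on the first half of piece $i$ of window $u$, $(2w\delta)^{-1/2}$ on its second half, and zero elsewhere. Put
$$
\eta_{\mathbf i}=\prod_{u=1}^q\int e_{u,i_u}\,dY^1,\qquad \zeta_{u,i}=\frac{\sqrt2}{w\delta}\int g^1e_{u,i}\,ds .
$$
The $\eta_{\mathbf i}$ are orthonormal. By (2.3),
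$$
(\langle L_{J,n},\eta_{\mathbf i}\rangle)_{\mathbf i}=(w\delta/\sqrt2)^q\,\zeta_1\otimes\cdots\otimes\zeta_q, \tag{7.1}
$$
which proves 1.

Let window $u$ start at step $j$, and let $\Omega_u$ be the event that the path stays within $\varrho$ of $\bar X_j$ throughout this window. We claim that there is $c_0>0$ such that, if $\tau$ is small and $|\bar X_j-x_0|\le u\varrho$, then for all vectors $v_1,\dots,v_M$ in any Euclidean space,
$$
\mathbb Q_j\Big(\mathbf 1_{\Omega_u}\Big|\sum_iv_i\zeta_{u,i}\Big|\Big)\ge c_0\Big(\sum_i|v_i|^2\Big)^{1/2}. \tag{7.2}
$$
Assume that $\sum_i|v_i|^2=1$. For a piece which starts at step $s$, summation by parts gives
$$
\zeta_{u,i}=(w\delta)^{-1/2}\sum_{a=1}^{2w-1}\frac{\min(a,2w-a)}{w}\,(g^1_{s+a}-g^1_{s+a-1}).
$$
Thus $\sum_iv_i\zeta_{u,i}=\sum_ay_a(g^1_{a+1}-g^1_a)$, with deterministic $y_a$ satisfying $\frac23\le\delta\sum_a|y_a|^2\le1$. The compensator of this sum is bounded by $H\sqrt\tau$. Let $\mathcal M$ be its martingale part. The inequalities of Burkholder and Doob give $\mathbb Q_j|\mathcal M|^4\le C_1$ and $\mathbb Q_j(\Omega_u^c)\le C_1\tau$, with $C_1$ independent of $\tau$. Moreover, for small $\tau$,
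$$
\mathbb Q_j|\mathcal M|^2\ge\tfrac23\sigma^2\,\mathbb Q_j(\Omega_u)\ge\sigma^2/3 .
$$
By Hölder's inequality, $\mathbb Q_j|\mathcal M|\ge(\sigma^2/3)^{3/2}C_1^{-1/2}=:2c_0$. Inserting $\mathbf 1_{\Omega_u}$ and restoring the compensator changes this by $O(\sqrt\tau)$, and (7.2) follows.

Now contract a tensor $z\in\mathbb R^{M^q}$ successively with $\zeta_1,\dots,\zeta_q$. On $\Omega_1\cap\dots\cap\Omega_{u-1}$, inequality (7.2) applies to the slices of the tensor obtained after $u-1$ contractions. Hence
$$
\mathbb Q_J|\langle z,\zeta_1\otimes\cdots\otimes\zeta_q\rangle|\ge c_0^q|z| .
$$
At each node of $\mathcal B^J$, the left side is the support function of the compact convex set $\{\mathbb Q_J(F\,\zeta_1\otimes\cdots\otimes\zeta_q):|F|\le1\}$. This set therefore contains the ball of radius $c_0^q$. We can choose $F$ separately on each subtree, so (7.1) gives 2 with $c=(c_0\tau/(4\sqrt2))^q$. ■

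Take $F$ as in the lemma. Keeping the first $J$ terms of (3.2) and using Bessel's inequality, we get, for every pruning,
$$
\|\hat\rho(F)-\bar\rho(F)\|_2^2\ge c^2M^{-2q}\,\mathbb E|(\mu_J-\mathbb Q)(L_Jb)|^2. \tag{7.3}
$$

### 7.2 The lower bounds

**Theorem 7.2** *Assume (ND) and let $\varepsilon>0$. There is $c>0$ such that, for all large $N$ and all $n\ge N^\varepsilon$, each of the following statements holds for some $F$ with $|F|\le1$.*

1. *Every pruning of size $N$ has $\|\hat\rho(F)-\bar\rho(F)\|_2\ge cN^{-3/2}$.*
2. *Every blind pruning of size $N$ has $\|\hat\rho(F)-\bar\rho(F)\|_2\ge cN^{-1-\varepsilon}$.*
3. *Every negatively correlated pruning of size $N$ has $\|\hat\rho(F)-\bar\rho(F)\|_2\ge cN^{-1/2}(\log N)^{-3/2}$.*

**Proof.** Put $\lambda_*=\max_i\lambda_i<1$. In each part we shall have $J=O(\log N)$ and $M=o(N^\varepsilon)$, so that Lemma 7.1 applies.

*Part 1.* Let $q>1/\varepsilon$, $R=\lceil4\Lambda^2N\rceil$ and $M=\lceil R^{1/q}\rceil$. Let $J$ be minimal with $\lambda_*^J\le1/R$. Partition $\mathcal B^J$ into at most $R$ classes of mass at most $2/R$, by closing a class as soon as its mass reaches $1/R$. Let $b$ assign a different coordinate vector to each class.

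The vector $v=\mu_J(L_Jb)$ has at most $N$ non-zero entries, and their sum has mean one. Hence $\mathbb E|v|^2\ge1/N$. Its conditional mean given $\mathcal Y_T$ is $\bar v=\mathbb Q(L_Jb)$, and $\mathbb E|\bar v|^2\le2\Lambda^2/R\le1/(2N)$. Thus $\mathbb E|v-\bar v|^2\ge1/(2N)$. Since $M^q=O(N)$, the claim follows from (7.3).

*Part 2.* Let $J=0$, $q>1+1/\varepsilon$ and $R=M^q$. Given $\mu_n$, which is independent of $Y$, the coefficients of $\hat\rho(F)$ on the $\eta_{\mathbf i}$ form a tensor of rank at most $N$. Those of $\bar\rho(F)$ form the tensor $cM^{-q}b$. We look for a unit tensor $b$ at distance at least $1/2$ from all tensors of rank at most $N$.

The entries of such tensors are $R$ polynomials of degree $q$ in $v=qMN$ variables. By Theorem 3 of Warren [22], $R\ge v$ real polynomials of degree at most $q$ in $v$ variables take at most $(4eqR/v)^v$ sign patterns without zeros. This number is less than $e^{R/8}$ when $R/v$ exceeds a constant depending on $q$. We arrange this by taking $M=\lceil(C_qN)^{1/(q-1)}\rceil$.

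By Hoeffding's inequality, at most $2^Re^{-R/8}$ sign vectors differ from a given one in at most $R/4$ places. Hence some $s\in\{-1,1\}^R$ differs from each of the above patterns in more than $R/4$ places. Then $b=s/\sqrt R$ is at distance at least $1/2$ from every tensor of rank at most $N$ without zero entries, and by density from every tensor of rank at most $N$. The error is therefore at least $cM^{-q}/2\ge c'N^{-q/(q-1)}$.

*Part 3.* Put $\kappa=\sqrt{\lambda_*}$, so that $\lambda_*e^{H^2\delta}\le\kappa$ for large $n$. Let $J$ be minimal with $\kappa^J\le1/(2N)$. Take $q=1$, $M=n_\omega J$ and
$$
b(\beta)=J^{-1/2}(\mathbf e_{\beta_1},\dots,\mathbf e_{\beta_J}),
$$
where the $\mathbf e_i$ are the coordinate vectors of $\mathbb R^{n_\omega}$. Let $b^{(j)}$ consist of the first $j$ blocks of $b$. Decompose $(\mu_J-\mathbb Q)(L_Jb)$ as in (3.2), project the $j$-th term onto these blocks, and condition it on $\mathcal G_j$. This gives
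$$
\mathbb E|(\mu_J-\mathbb Q)(L_Jb)|^2\ge\sum_{j=1}^J\mathbb E|\Delta_j(L_jb^{(j)})|^2 .
$$
Let $\Gamma_j$ be the covariance matrix, under $\mathbb E_j$, of the masses $\mu_j(\beta)L_j(\beta)$, $\beta\in\mathcal B^j$. Its off-diagonal entries are non-positive. The vectors $b^{(j)}(\beta)$ have squared length $j/J$ and mutual inner products at most $(j-1)/J$. Therefore
$$
\mathbb E_j|\Delta_j(L_jb^{(j)})|^2\ge\frac1J\operatorname{tr}\Gamma_j+\frac{j-1}J\sum_{\beta,\beta'}\Gamma_j(\beta,\beta')\ge\frac1J\operatorname{tr}\Gamma_j .
$$
The numbers $v_j=\mathbb E\sum_\beta(\mu_j(\beta)L_j(\beta))^2$ satisfy $v_0=1$ and $v_j\le\kappa v_{j-1}+\mathbb E\operatorname{tr}\Gamma_j$. As in Part 1, $v_J\ge1/N$. Hence $\sum_{j\le J}\mathbb E\operatorname{tr}\Gamma_j\ge1/(2N)$, and by (7.3) the squared error is at least $c/(NJ^3)$. ■

Part 2 uses neither unbiasedness nor positivity. It applies to any signed measure with $N$ atoms which is independent of $Y$, and in particular to the first filter of [8].

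### 7.3 Main result

For a class $\mathcal C$ of prunings of size $N$, define
$$
e_{\mathcal C}(N,n)=\sup_{|F|\le1}\ \inf_{\mu\in\mathcal C}\ \|\hat\rho(F)-\bar\rho(F)\|_2 .
$$
In every class, the pruning may use complete knowledge of the model and of $F$.

**Theorem 7.3** *Consider the model of Section 3, assume (ND), and let $\varepsilon>0$. For all large $N$ and all $n\ge N^\varepsilon$, the negatively correlated, the blind and the unrestricted prunings satisfy*
$$
\begin{aligned}
cN^{-1/2}(\log N)^{-3/2}&\le e_{\mathrm{neg}}(N,n)\le CN^{-1/2},\\
cN^{-1-\varepsilon}&\le e_{\mathrm{blind}}(N,n)\le CN^{-1+\varepsilon},\\
cN^{-3/2}&\le e_{\mathrm{all}}(N,n)\le CN^{-3/2+\varepsilon},
\end{aligned}
$$
*with $c>0$ independent of $N$ and $n$. The upper bounds hold without (ND), for all $N\ge3$ and $n\ge1$, and $C$ depends only on $H,T,k$ and $\varepsilon$.*

**Proof.** The lower bounds are Theorem 7.2. The empirical measures of $N$ independent cubature paths form a negatively correlated pruning, with error at most $\Lambda N^{-1/2}$. The other two upper bounds are Theorems 6.1 and 6.2. ■

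**Remark 7.4** For bounds which are uniform in both $d$ and $n$, the exponents cannot be improved by restricting to terminal test functions with any fixed number $r$ of bounded derivatives. Take the cubature paths $\pm t$, a function $\chi\in C_c^\infty(0,1)$ with integral one, and the signal
$$
dX=dB,\qquad d\theta=dt,\qquad dZ^i=n^{-r}\chi(\theta/\delta-i+1)\circ dB,\quad i=1,\dots,n,
$$
started at zero, with $h=\sin X$. The derivatives of the vector fields up to order $r$ are bounded in operator norm, uniformly in $n$. The process $g$, and hence Theorem 7.2, does not involve the added coordinates. At a leaf, $Z^i=\pm n^{-r}\sqrt\delta$ records the $i$-th letter. Using disjoint radial bumps, we can write $(n^{-r}\sqrt\delta)^rF=\varphi(\bar X_n)$ for any $|F|\le1$, with the first $r$ derivatives of $\varphi$ bounded in the same sense. For $n=\lceil N^\varepsilon\rceil$, this changes the lower bounds by a factor of order $N^{-\varepsilon r(r+1/2)}$, and $\varepsilon$ is arbitrary. The argument does not exclude faster rates for a fixed smooth $\varphi$ in a fixed dimension.

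## 8 Implementation by simulation

The features of Section 6 are expectations over subtrees. We show that simulation of cubature paths is enough to attain the same rates. For simplicity we take one functional $F$, with $|F|\le1$.

**Proposition 8.1** *Draw $K^2$ independent leaves from $\mathbb Q$, and let $\nu^1,\dots,\nu^K$ be the empirical measures of $K$ groups of $K$ leaves. Apply the BBA once, with the coordinates of $F\,\Pi^KL_n$ as features, and put $\hat\mu=K^{-1}\sum_r\hat\nu^r$. Then $\hat\mu$ is a probability measure with at most $N$ atoms, it is independent of $Y$, and*
$$
\|\hat\mu(FL_n)-\bar\rho(F)\|_2\le C(H,T,k,\varepsilon)\,N^{-1+\varepsilon}.
$$

**Proof.** The sampling error and the reduction error are orthogonal. The first has second moment at most $\Lambda^2/K^2$. The second involves only $G=F(1-\Pi^K)L_n$. By Proposition 4.2 and Jensen's inequality, its second moment is at most $2K^{-1}\mathbb Q(\|G\|^2)$. Apply Proposition 5.1. ■

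By (2.3), these features are explicit. Each one is $F$ times a monomial in the Haar coefficients of the simulated sensor path.

**Proposition 8.2** *In Theorem 6.2, replace $\Pi_jU_j$, at each node where it is needed, by the average of $F\,\Pi_jL_{j,n}$ over $nN^2$ fresh independent continuations of that node. The result is still a pruning of size $N$, and its error is at most $C(H,T,k,\varepsilon)\,N^{-3/2+\varepsilon}$.*

**Proof.** Include the continuations in $\vartheta_j$, and apply Proposition 4.2 conditionally on them. The estimates of Section 4.2 are unchanged, and so is the bound for the terms $(1-\Pi_j)\Delta_j(L_jU_j)$. The projected terms no longer vanish. They equal $\Delta_j(L_j\epsilon_j)$, where $\epsilon_j$ is $\Pi_jU_j$ minus its estimate and has mean square at most $\Lambda^2/(nN^2)$ at each node. By Proposition 4.2 and Jensen's inequality,
$$
\mathbb E\|\Delta_j(L_j\epsilon_j)\|^2\le\frac2{K^2}\sum_r\mathbb E\,(\nu^r_{j-1}\otimes\lambda)\big(L_j^2\|\epsilon_j\|^2\big)\le\frac{2\Lambda^4}{KnN^2}.
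$$
The sum over $j$ adds at most $10\Lambda^4N^{-3}$ to (3.3). ■

This version solves $O(n^3N^3)$ auxiliary ordinary differential equations, which is more than plain Monte Carlo needs for the same accuracy. The exponent $3/2$ thus describes how well $N$ particles can carry the filter forward in time. It is not a bound on the total cost.

## References

[1] Bakhvalov, N. S. 1959 On the approximate calculation of multiple integrals. English translation: *J. Complexity* **31** (2015), pp. 502–516.

[2] Bansal, N. 2019 On a generalization of iterated and randomized rounding. *Proc. 51st ACM Symposium on Theory of Computing*. arXiv:1811.01597.

[3] Bansal, N. & Garg, S. 2017 Algorithmic discrepancy beyond partial coloring. *Proc. 49th ACM Symposium on Theory of Computing*.

[4] Cameron, R. H. & Martin, W. T. 1947 The orthogonal development of non-linear functionals in series of Fourier-Hermite functionals. *Ann. of Math.* **48**, pp. 385–392.

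[5] Cohen, A., DeVore, R. & Schwab, C. 2010 Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs. *Found. Comput. Math.* **10**, pp. 615–646.

[6] Crisan, D. & Ghazali, S. 2007 On the convergence rates of a general class of weak approximations of SDEs. *Stochastic differential equations: theory and applications*, pp. 221–248. World Scientific.

[7] Crisan, D. & Lyons, T. 2002 Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods Appl.* **8**, pp. 343–355.

[8] Crisan, D. & Ortiz-Latorre, S. 2013 A Kusuoka-Lyons-Victoir particle filter. *Proc. R. Soc. A* **469**, 20130076.

[9] Deville, J.-C. & Tillé, Y. 2004 Efficient balanced sampling: the cube method. *Biometrika* **91**, pp. 893–912.

[10] Dwivedi, R. & Mackey, L. 2024 Kernel thinning. *J. Mach. Learn. Res.* **25**.

[11] Gerber, M. & Chopin, N. 2015 Sequential quasi Monte Carlo. *J. R. Stat. Soc. B* **77**, pp. 509–579.

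[12] Gerber, M., Chopin, N. & Whiteley, N. 2019 Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47**, pp. 2236–2260.

[13] Hayakawa, S., Oberhauser, H. & Lyons, T. 2022 Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems* **35**. arXiv:2107.09597.

[14] Kusuoka, S. 2001 Approximation of expectation of diffusion process and mathematical finance. *Adv. Stud. Pure Math.* **31**, pp. 147–165.

[15] Lacoste-Julien, S., Lindsten, F. & Bach, F. 2015 Sequential kernel herding: Frank-Wolfe optimization for particle filtering. *Proc. AISTATS*. arXiv:1501.02056.

[16] Lee, W. & Lyons, T. 2015 The adaptive patched cubature filter and its implementation. arXiv:1509.04239.

[17] Li, Y., Wang, W., Deng, K. & Liu, J. S. 2022 Stratification and optimal resampling for sequential Monte Carlo. *Biometrika* **109**, pp. 181–194.

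[18] Litterer, C. & Lyons, T. 2012 High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* **22**, pp. 1301–1327.

[19] Lototsky, S., Mikulevicius, R. & Rozovskii, B. L. 1997 Nonlinear filtering revisited: a spectral approach. *SIAM J. Control Optim.* **35**, pp. 435–461.

[20] Lyons, T. & Victoir, N. 2004 Cubature on Wiener space. *Proc. R. Soc. Lond. A* **460**, pp. 169–198.

[21] Picard, J. 1984 Approximation of nonlinear filtering problems and order of convergence. *Lecture Notes in Control and Inform. Sci.* **61**, pp. 219–236. Springer.

[22] Warren, H. E. 1968 Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133**, pp. 167–178.

[23] Webber, R. J. 2019 Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.
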